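# Approximation Thresholds for the Ordered Weighted Average Spanning Tree Problem on Cactus Graphs and Graphs with Small Bonds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fernández, Pozo, Puerto and Scozzari proved that the Ordered Weighted Average Spanning Tree Problem is NP-complete on cactus graphs with two objectives. We study its approximability on cactus graphs when costs are non-negative and the number $p$ of objectives is part of the input. For non-increasing weights the best possible ratio is exactly 2, unless P = NP. The lower bound holds with 0/1 costs and the strictly decreasing weights $1/j$, and for the $k$-centrum with any $k=o(p)$. For arbitrary weights we give a compact formulation whose integrality gap is bounded in terms of the growth of the cumulative weights. It leads to a trichotomy for all weights, monotone or not, generated by an efficiently computable quantifier. Mixtures of the average and the minimum are polynomially solvable. Assuming P ≠ NP, every other quantifier excludes an approximation scheme, and admits a constant ratio if and only if it satisfies a doubling condition. The $k$-trimmed mean has an approximation scheme for $k=O(\log p)$ and, under the Exponential Time Hypothesis, no finite ratio when $k/\log p\to\infty$. The results extend to graphs whose bonds have at most $\beta$ edges, for any fixed $\beta\ge2$, with $\beta$ in place of the ratio 2.

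**Keywords:** Combinatorial optimization, Ordered weighted average, Spanning trees, Cactus graphs, Approximability.

## 1 Introduction

A spanning tree that is evaluated under $p$ linear cost functions produces a vector of $p$ outcomes. The Ordered Weighted Average (OWA) of Yager (1988) sorts these outcomes from largest to smallest and combines them with given weights. Minimizing this value is the OWA Spanning Tree Problem (OWASTP). Exact methods for it were developed by Galand and Spanjaard (2012) and Fernández et al. (2017).

The min-max case is NP-hard on general graphs (Hamacher and Ruhe, 1994) and on grids (Yu, 1998). Fernández et al. (2017) showed that OWASTP is NP-complete already on cactus graphs, with two objectives and strictly decreasing weights. Their reduction, from a partition problem, gives weak NP-hardness and no bound on approximability. Indeed, for fixed $p$ there is a fully polynomial-time approximation scheme (FPTAS) on all graphs and for all weights (Papadimitriou and Yannakakis, 2000; Kasperski and Zieliński, 2015). The question that remains is how hard cactus graphs are when $p$ is part of the input, and how the answer depends on the weights.

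On general graphs the min-max problem is approximable within $O(\log p/\log\log p)$ (Chekuri et al., 2010), but not within a constant (Kasperski and Zieliński, 2011). For non-increasing weights, ratios that grow with $p$ in the worst case were given by Kasperski and Zieliński (2015), Chassein et al. (2018) and Baak et al. (2023). Kasperski and Zieliński (2015) also approximate the Hurwicz criterion and, for constant $k$, the $k$-th largest outcome. They show that the median and certain non-decreasing weights admit no approximation at all, by reductions that can be carried out on cactus graphs.

Two other lines of work are close to ours. Kasperski et al. (2015) round a linear program to get ratio $r$ for the min-max selection of one item from each of several groups of size at most $r$. Austrin et al. (2017), for $r=2$, and Brandts et al. (2021), for all $r$, proved hardness results on promise satisfiability that translate into a matching lower bound. The pure min-max case of our threshold essentially follows from these papers, and we do not claim it as new. To reach other weights we need instances in which a constant fraction of the objectives is expensive, and algorithms that do not rely on convexity.

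We consider graphs whose bonds (minimal cuts) have at most $\beta$ edges, for a fixed $\beta\ge 2$. Cactus graphs correspond to $\beta=2$. Our contributions are the following.

1. We prove NP-hardness of approximation within $\beta-\varepsilon$ for a broad class of weights, which we call top-heavy (Theorem 1). The bound is tight for the $k$-centrum with $k=o(p)$, for the Hurwicz criterion with positive weight on the maximum, and for weight sequences with slowly varying partial sums (Corollary 1).
2. We give a formulation without big-$M$ constants and round it. The ratio is constant whenever the cumulative weights satisfy a doubling condition, with no monotonicity assumption (Theorem 2).
3. We classify all efficiently computable quantifier-generated weights as polynomially solvable, approximable within a constant but without a polynomial-time approximation scheme (PTAS), or not approximable within any constant, unless P = NP (Theorem 3).
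4. For the $k$-trimmed mean and the $(k+1)$-th largest outcome, with $k<p/2$, we locate the limit of approximability at $k=\Theta(\log p)$, under the Exponential Time Hypothesis (Theorem 4).

Section 2 defines the problem and proves the lower bound. Section 3 presents the formulation and the algorithms. Section 4 classifies the weights and treats the classical criteria, and Section 5 concludes.

## 2 Problem definition

Let $G=(V,E)$ be a connected graph and let $P=\{1,\dots,p\}$. Objective $i\in P$ has non-negative integer costs $C^i=(c^i_e)_{e\in E}$. A spanning tree $T$ has outcomes $y_i=\sum_{e\in T}c^i_e$, which we sort as $y_{(1)}\ge\dots\ge y_{(p)}$. Given rational weights $\omega_1,\dots,\omega_p\ge0$, the problem is

$$\text{OWASTP:}\qquad \mathrm{OPT}=\min_T\ \mathrm{OWA}_\omega(y),\qquad \mathrm{OWA}_\omega(y)=\sum_{j\in P}\omega_jy_{(j)}.$$

For real $u\ge0$, the *cumulative weight* is $W(u)=\sum_{j\le\min\{u,p\}}\omega_j$. If $r_y(t)$ denotes the number of entries of $y$ that exceed $t$, then

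$$\mathrm{OWA}_\omega(y)=\int_0^\infty W(r_y(t))\,dt.\tag{1}$$

A *family of weights* specifies one vector $\omega$ for each $p$, computable in time polynomial in $p$. We write $W_p$ when the dependence on $p$ matters. A problem has *threshold* $\rho$ if, for every $\varepsilon>0$, it is approximable within $\rho+\varepsilon$ in polynomial time and NP-hard to approximate within $\rho-\varepsilon$.

A *bond* of $G$ is a cut whose two sides induce connected subgraphs. Every non-empty cut contains a bond. Let $\beta(G)$ be the largest size of a bond. Each bond lies in one block, so a cactus, whose blocks are edges and cycles, has $\beta(G)\le2$.

For a connected graph $H$, let $\mathcal G(H)$ consist of the graphs obtained from disjoint copies of $H$ by joining each copy to a common hub node with a bridge. For an integer $\beta\ge2$, a *$\beta$-class* is a class of connected graphs with $\beta(G)\le\beta$ that contains $\mathcal G(H)$ for some $H$ with $\beta(H)=\beta$.

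**Example 1.** The cactus graphs form a 2-class. So does $\mathcal G(K_3)$, which is the class used in the reduction of Fernández et al. (2017). The connected graphs whose blocks are subgraphs of $K_4$ form a 4-class. □

All our reductions use $\mathcal G(H)$ in the same way. Fix a largest bond of $H$ and number its edges $1,\dots,\beta$. Every spanning tree of $H$ meets this bond. Since both sides are connected, each bond edge is the only bond edge of some spanning tree. We put costs only on these bond edges and on the bridges at the hub. As $\mathrm{OWA}_\omega$ is monotone, the problem then amounts to selecting one bond edge in each copy of $H$. Giving edges $2,\dots,\beta$ identical costs turns a copy into a two-way *switch*. A cost on a bridge at the hub produces a *constant objective*.

### 2.1 A fixed number of objectives

We first record a routine extension of the two-objective results of Fernández et al. (2017) and Kasperski and Zieliński (2015).

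**Property 1.** *Fix $p$ and $\omega$. On a $\beta$-class, OWASTP is polynomially solvable if $\omega_1\le\dots\le\omega_p$, and its decision version is NP-complete otherwise.*

**Proof.** For non-decreasing weights, $\mathrm{OWA}_\omega(y)$ is the minimum of $\sum_j\omega_jy_{\sigma_j}$ over all permutations $\sigma$. Hence $p!$ minimum spanning tree computations suffice.

Suppose that $\omega_j>\omega_{j+1}$. Take an instance of Partition with total $2A$. Use one switch for each number, which adds that number either to objective 1 or to objective 2. Add $j-1$ constant objectives of value $2A$ and $p-j-1$ of value 0. A selection has value
$$2A\,W(j-1)+(\omega_j+\omega_{j+1})A+(\omega_j-\omega_{j+1})|y_1-A|.$$
The last term can vanish exactly when the partition exists. Membership in NP is clear. □

### 2.2 An unbounded number of objectives

We reduce from Label Cover, stated as follows.

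**Input:** A bipartite graph with sides $U$ and $Z$, in which each $v\in Z$ has a set $U_v$ of exactly $d$ neighbors; label sets $\Sigma$ and $\Sigma'$; and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge.

**Goal:** Label $U$ from $\Sigma$ and $Z$ from $\Sigma'$ so as to satisfy many edges. Edge $uv$ is satisfied if $\pi_{uv}$ maps the label of $u$ to that of $v$.

For every $\zeta>0$ there are constants $d,|\Sigma|,|\Sigma'|$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\zeta$ can (Arora et al., 1998; Raz, 1998; see Feige, 1998, for constant degrees).

The next proof encodes labels by long codes, as in Austrin et al. (2017). The sets $g^{-1}(f(u,g))$ that appear in it are the "smug sets" of Brandts et al. (2021). Our decoding differs from theirs, and uses a distribution of minimum Euclidean norm.

**Property 2.** *Let $\beta=\beta(H)\ge2$ and let $\eta>0$ be a small rational. There are constants $N\in\mathbb N$ and $c>0$ such that, for graphs in $\mathcal G(H)$ with 0/1 costs, it is NP-hard to distinguish the following cases:*

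- *(Yes) Some tree has all outcomes at most $(1/\beta+2\eta)N$.*
- *(No) In every tree, at least a fraction $c$ of the outcomes equals $N$.*

**Proof.** Take Label Cover with $\zeta=\eta^2/2$. For $v\in Z$, let $R_v$ be the set of tuples $a=(a_u)_{u\in U_v}$ of labels for which all the values $\pi_{uv}(a_u)$ coincide. We may assume that every $R_v$ is non-empty, since otherwise the instance is visibly not fully satisfiable. Put $\Lambda=d\beta^{|\Sigma|}$ and $N=\lceil\Lambda/\eta\rceil$.

*Construction.* A *type* is a pair $(u,g)$ with $u\in U$ and $g:\Sigma\to\{1,\dots,\beta\}$. Create $\beta N$ copies of $H$ for each type. For $v\in Z$, let $E_v$ be the set of bond edges in the copies of the $\Lambda$ types with $u\in U_v$. Edge number $b$ in a copy of type $(u,g)$ *agrees* with $a\in R_v$ if $g(a_u)=b$.

Call an $N$-element subset of $E_v$ *admissible* if, for every $a\in R_v$, at most $(1/\beta+2\eta)N$ of its edges agree with $a$. For each $v$ and each $N$-element subset of $E_v$ create one objective. Its cost vector is the indicator of the subset if the subset is admissible, and zero otherwise. Every $v$ contributes the same constant number $B$ of objectives, so the construction is polynomial.

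*Yes case.* Given a labeling $(a_u)_{u\in U}$ that extends to satisfy all edges, select edge $g(a_u)$ in every copy of type $(u,g)$. The selected edges of $E_v$ are those that agree with $(a_u)_{u\in U_v}\in R_v$. Admissibility gives the bound.

*No case.* Fix a tree $T$. For each type choose a number $f(u,g)$ such that $T$ contains edge $f(u,g)$ in at least $N$ copies of that type. Let $M_u$ be the compact convex set of probability distributions $\mu$ on $\Sigma$ that satisfy
$$\mu\big(g^{-1}(f(u,g))\big)\ge 1/\beta+\eta\qquad\text{for all } g.$$

Every $\mu\in M_u$ has an atom of mass at least $\eta$. To see this, distribute the labels among $\beta$ classes, always adding the next label to a currently lightest class. Each class ends with mass at most $1/\beta+\max_a\mu(a)$. The defining inequality for the resulting $g$ gives $\max_a\mu(a)\ge\eta$.

If $M_u\neq\emptyset$, let $\mu_u$ be its point of minimum Euclidean norm. Otherwise let $\mu_u$ be any distribution. By convexity,
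$$\langle\mu,\mu_u\rangle\ge\|\mu_u\|^2\ge\eta^2\qquad\text{for all }\mu\in M_u.\tag{2}$$

Call $v\in Z$ *good* if there is a distribution on $R_v$ whose $u$-marginal lies in $M_u$ for every $u\in U_v$. By (2), the expectation of $\sum_{u\in U_v}\mu_u(a_u)$ under that distribution is at least $d\eta^2$. Fix a tuple $a\in R_v$ for which the sum is at least $d\eta^2$, and label $v$ with the common value $\pi_{uv}(a_u)$. Label the other nodes of $Z$ arbitrarily, and draw the label of each $u\in U$ from $\mu_u$. In expectation, at least $d\eta^2$ edges are satisfied at each good node. Since $\zeta=\eta^2/2$, at most half of the nodes of $Z$ are good.

Suppose that $v$ is not good. For every distribution on $R_v$ there is then a type $(u,g)$, with $u\in U_v$, for which $\Pr[g(a_u)=f(u,g)]<1/\beta+\eta$. By the minimax theorem there is a distribution $w$ on these $\Lambda$ types such that
$$\sum_{(u,g):\ g(a_u)=f(u,g)}w_{u,g}\le1/\beta+\eta\qquad\text{for all }a\in R_v.$$
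Choose integers $0\le n_{u,g}\le\lceil Nw_{u,g}\rceil$ with sum $N$. For each type, take $n_{u,g}$ edges of $T$ with number $f(u,g)$ from the copies of that type. At most $(1/\beta+\eta)N+\Lambda\le(1/\beta+2\eta)N$ of these $N$ edges agree with any given $a\in R_v$. They therefore form an admissible set contained in $T$, and its objective has outcome $N$.

Thus at least $|Z|/2$ of the $B|Z|$ outcomes equal $N$, and we take $c=1/(2B)$. □

We call a family of weights *top-heavy* if there are a constant $a>0$ and integers $m_p$, computable in time polynomial in $p$, such that $p^a\le m_p\le p$ and $W_p(m_p)>0$ for large $p$, and
$$\lim_{p\to\infty}\frac{W_p(c\,m_p)}{W_p(m_p)}=1\qquad\text{for every }c\in(0,1).$$
For instance, the strictly decreasing weights $\omega_j=1/j$ are top-heavy, with $m_p=p$.

**Theorem 1.** *On a $\beta$-class, for every top-heavy family of weights and every $\varepsilon>0$, it is NP-hard to approximate OWASTP within $\beta-\varepsilon$, even with 0/1 costs.*

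**Proof.** Take an instance of Property 2 with $q$ objectives, and let $p=q^{\lceil1/a\rceil}$. We may assume that $q$ is large, so $m_p\ge q$. Repeat each objective $\lfloor m_p/q\rfloor$ times, which gives between $m_p/2$ and $m_p$ objectives. Add zero objectives to reach $p$.

In the Yes case, $\mathrm{OPT}\le(1/\beta+2\eta)N\,W_p(m_p)$. In the No case, $\mathrm{OPT}\ge N\,W_p(c\,m_p/2)$. The quotient of these bounds tends to $(1/\beta+2\eta)^{-1}$, which exceeds $\beta-\varepsilon$ for small $\eta$. □

## 3 An OWASTP formulation and its rounding

In this section $G$ is any connected graph with $\beta(G)\le\beta$. We fix an integer $\lambda>\beta$ and put
$$\gamma=\Big(\frac1\beta-\frac1\lambda\Big)^{-1}=\frac{\beta\lambda}{\lambda-\beta}.$$

### 3.1 The formulation

Let $\mathcal X$ be the spanning tree polytope, which has a compact extended formulation (Martin, 1991). For $i\in P$ and $0\le j<p$, the variable $z_{ij}$ indicates that objective $i$ is among the $j$ largest. Let $\Omega$ be the set of pairs $(x,z)$ that satisfy

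$$x\in\mathcal X,\tag{3a}$$
$$0=z_{i0}\le z_{i1}\le\dots\le z_{i,p-1}\le1\qquad i\in P,\tag{3b}$$
$$\sum_{i\in P}z_{ij}\le j\qquad 0\le j<p.\tag{3c}$$

Writing $t^+=\max\{t,0\}$, define
$$s_{ij}=\sum_{e\in E}c^i_e\,(x_e-z_{ij})^+,\qquad\theta_j=\max_{i\in P}s_{i,j-1},\qquad\Psi(x,z)=\sum_{j\in P}\omega_j\theta_j.\tag{4}$$

By (3b), $\theta_1\ge\dots\ge\theta_p$. The function $\Psi$ is convex for every $\omega\ge0$, and minimizing it over $\Omega$ is a linear program of polynomial size. For each $j$, the variables $z_{ij}$ act like the fractional outlier variables used in location problems (Charikar et al., 2001).

Fix an optimal tree with incidence vector $x^*$ and outcomes $y^*$, and fix an order that sorts $y^*$. Let $S_j$ be the set of the first $j$ objectives in that order. Put $z^*_{ij}=1$ if $i\in S_j$, and $z^*_{ij}=0$ otherwise. At $(x^*,z^*)$, the value $s_{ij}$ is $0$ for $i\in S_j$ and $y_i^*$ for $i\notin S_j$. Hence
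$$\Psi(x^*,z^*)=\mathrm{OPT}.$$
At every binary point of $\Omega$ we have $\theta_j\ge y_{(j)}$, by (3c). With binary variables, (3)–(4) is therefore an exact formulation of OWASTP.

**Property 3.** *For $(x,z)\in\Omega$, the edges with $x_e\ge1/\beta$ contain a spanning tree. The outcomes of any such tree satisfy $y_i\le\beta\,C^ix$. They also satisfy $y_i\le\gamma s_{ij}$ whenever $z_{ij}\le1/\lambda$.*

**Proof.** Every spanning tree meets every bond, so $x$ has total value at least 1 on each bond. Each bond thus contains an edge with $x_e\ge1/\beta$, and these edges connect $G$. For such an edge, $\beta x_e\ge1$, and $\gamma(x_e-z_{ij})\ge1$ if $z_{ij}\le1/\lambda$. Multiply by $c^i_e$ and sum over the tree. □

### 3.2 Identifying the largest objectives

Constraint (3c) allows up to $\lambda j$ objectives to have $z_{ij}>1/\lambda$. We now remove this loss for the first $K$ positions, without enumerating the roughly $p^K$ ways of filling them.

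**Property 4.** *Let $1\le K<p$ and $K\in J\subseteq\{1,\dots,K\}$. Let $\Psi'$ be a convex function on $\Omega$ whose epigraph has a given linear formulation of polynomial size. By solving at most $2\lambda(11\lambda^2|J|)^K$ linear programs, one can compute a list of points of $\Omega$, one of which satisfies*
$$\Psi'(x,z)\le\Psi'(x^*,z^*)\qquad\text{and}\qquad z_{ij}\le1/\lambda\quad\text{for all } j\in J\cup\{0\},\ i\notin S_j.\tag{5}$$

**Proof.** Put $L=2\lambda$. Suppose first that we can *query* an objective $i$ and learn $(z^*_{ij})_{j\in J}$. Perform $L$ rounds of the following two steps.

1. Minimize $\Psi'$ over $\Omega$, subject to $z_{ij}=z^*_{ij}$ for all $j\in J$ and all objectives $i$ queried so far.
2. Query every objective that has not yet been queried and has $z_{iK}>1/L$ in this solution.

Return the average of the $L$ solutions. The point $(x^*,z^*)$ is feasible in every round, so convexity gives the first inequality of (5).

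Let $j\in J$ and $i\notin S_j$. In each round that ends with $i$ still unqueried, $z_{ij}\le z_{iK}\le1/L$. In the round in which $i$ is queried, if there is one, $z_{ij}\le1$. In later rounds $z_{ij}=0$. The average is therefore at most $2/L=1/\lambda$. The case $j=0$ is trivial.

It remains to remove the queries. By (3c), a round makes at most $LK$ queries, so there are at most $L^2K$ in total. An answer is a non-decreasing binary vector, so it is either zero or one of $|J|$ other vectors. Only the $K$ objectives in $S_K$ give non-zero answers. After padding with zero answers to length $L^2K$, the number of possible answer sequences is at most
$$\sum_{h=0}^K\binom{L^2K}{h}|J|^h\le(\mathrm{e}L^2|J|)^K\le(11\lambda^2|J|)^K.$$
Run the procedure for each sequence, and discard any run that meets an infeasible program. One of the runs uses the true answers. □

For $K=0$ and $J=\emptyset$, a minimizer of $\Psi'$ already satisfies (5), so one linear program suffices.

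### 3.3 Approximation guarantees

Let $D_{\lambda,K}(\omega)$ be the least $D\ge1$ such that
$$W(\lambda j)\le D\,W(j)\qquad\text{for all integers } j \text{ with } K<j\le p,$$
and let it be infinite if there is no such $D$. Below, "poly" denotes a polynomial in $\lambda$ and the input size, and $0^0=1$.

**Theorem 2.** *Let $\beta(G)\le\beta<\lambda$ and $0\le K<p$.*

*(a) If $\omega$ is non-increasing, OWASTP is approximable within $\beta$ in polynomial time.*

*(b) For any $\omega$ with $D_{\lambda,K}(\omega)$ finite, it is approximable within $\gamma D_{\lambda,K}(\omega)$ in time $(11\lambda^2K)^K\cdot\mathrm{poly}$. For $K=0$, this ratio also bounds the integrality gap of (3)–(4).*

*(c) If $\omega_{K+1}\ge\dots\ge\omega_p$, it is approximable within $\gamma$ in time $(11\lambda^2K)^K\cdot\mathrm{poly}$. If moreover $\omega_1=\dots=\omega_K=0$, the time is $(11\lambda^2)^K\cdot\mathrm{poly}$.*

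**Proof.** (a) For non-increasing weights, minimizing $\mathrm{OWA}_\omega(Cx)$ over $\mathcal X$ is a linear program (Ogryczak and Śliwiński, 2003). Property 3 gives a tree with $y\le\beta Cx$. The claim follows because $\mathrm{OWA}_\omega$ is monotone and positively homogeneous. This is the rounding idea of Kasperski et al. (2015), applied to bonds.

In (b) and (c) we round every point of the list of Property 4 by Property 3, and keep the best tree. It suffices to analyze the tree obtained from a point that satisfies (5).

(b) Take $\Psi'=\Psi$ and $J=\{1,\dots,K\}$. Write $D=D_{\lambda,K}(\omega)$. Fix $t\ge0$ and put $j=r_\theta(t)$. We claim that
$$W(r_y(\gamma t))\le D\,W(j).$$
This is clear for $j=p$. If $j<p$, then $s_{ij}\le\theta_{j+1}\le t$ for all $i$. By Property 3, every objective with $y_i>\gamma t$ has $z_{ij}>1/\lambda$. If $j\le K$, these objectives lie in $S_j$ by (5), so there are at most $j$ of them. If $j>K$, there are at most $\lambda j$ of them by (3c). The claim follows in both cases. By (1),
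$$\mathrm{OWA}_\omega(y)=\gamma\int_0^\infty W(r_y(\gamma t))\,dt\le\gamma D\int_0^\infty W(r_\theta(t))\,dt=\gamma D\,\Psi(x,z)\le\gamma D\cdot\mathrm{OPT}.$$
For $K=0$, the value $\Psi(x,z)$ is that of the linear relaxation.

(c) Let $F$ be the OWA operator with the non-increasing weights $(\omega_{K+1},\dots,\omega_p,0,\dots,0)$. Take $J=\{1,\dots,K\}$ and
$$\Psi'(x,z)=\sum_{j\le K}\omega_j\theta_j+F(s_{1K},\dots,s_{pK}).$$
Since $F$ is convex and monotone, Property 4 applies. Moreover, $\Psi'(x^*,z^*)=\mathrm{OPT}$.

For $j\le K$, every $i\notin S_{j-1}$ has $y_i\le\gamma\theta_j$, so $y_{(j)}\le\gamma\theta_j$. For $1\le h\le p-K$, the value $y_{(K+h)}$ is at most the $h$-th largest outcome outside $S_K$. This in turn is at most $\gamma$ times the $h$-th largest of the numbers $s_{iK}$. Summing with the weights gives $\mathrm{OWA}_\omega(y)\le\gamma\Psi'(x,z)\le\gamma\,\mathrm{OPT}$.

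If $K\ge1$ and the first $K$ weights vanish, only the second estimate is needed, and we may take $J=\{K\}$. □

For trimmed means we will use a second rounding, which loses almost nothing on a single cost function.

**Property 5.** *For $x\in\mathcal X$ and costs $c\ge0$, a minimum spanning tree has cost at most*
$$\frac{\lambda}{\lambda-\beta}\sum_{e\in E}c_e\,(x_e-1/\lambda)^+.$$

**Proof.** For $t\ge0$, let $n_t+1$ be the number of components of $(V,\{e:c_e\le t\})$. A minimum spanning tree has exactly $n_t$ edges of cost greater than $t$, so its cost is $\int_0^\infty n_t\,dt$.

Let $E_t$ be the set of edges joining different components. Every spanning tree contains at least $n_t$ of them, so $\sum_{e\in E_t}x_e\ge n_t$. Contract the components and choose a spanning tree of the contracted graph. Its $n_t$ fundamental cuts are bonds of $G$ and cover $E_t$, so $|E_t|\le\beta n_t$. All edges of $E_t$ cost more than $t$. Therefore
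$$\sum_{e:\,c_e>t}(x_e-1/\lambda)^+\ge(1-\beta/\lambda)\,n_t.$$
Integrating over $t$ completes the proof. □

## 4 Approximability according to the weights

The remaining lower bounds use the following consequences of Papadimitriou and Yannakakis (1991) and Arora et al. (1998). There are constants $\Delta$ and $\delta>0$ such that both problems below are NP-hard. The input is an integer $\kappa$ and a graph $\Gamma$ with $\nu$ nodes, $M$ edges, no isolated nodes and maximum degree at most $\Delta$.

- *Gap Vertex Cover.* With $\tau$ the minimum size of a vertex cover, distinguish $\tau\le\kappa$ from $\tau\ge(1+\delta)\kappa$.
- *Gap Max-Cut.* Distinguish a maximum cut of size at least $\kappa$ from one of size at most $\kappa/(1+\delta)$.

Discarding trivial instances, we assume that $\nu$ is large, that $\nu/(\Delta+1)\le\kappa\le\nu$ in the first problem, and that $M/2\le\kappa\le M$ in the second.

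The next property is a quantitative form of the zero-test used for the median by Kasperski and Zieliński (2015).

**Property 6.** *Let $\Gamma$ be a graph with $\nu$ nodes, at least one edge, maximum degree at most $\Delta'$ and vertex cover number $\tau$. Let $h\ge0$ be an integer with $h+\nu\le p$. One can construct in polynomial time an instance on $\mathcal G(H)$ with $p$ objectives such that*
$$W(h+\tau)\le\mathrm{OPT}\le W(h+\tau)+(\Delta'-1)W(\tau).\tag{6}$$
*In particular, suppose that $W(k)=0<W(k+1)$ for an integer $k$ with $\nu\le k\le p-\nu$. For $0\le\kappa\le\nu$ and $h=k-\kappa$, we then have $\mathrm{OPT}=0$ if and only if $\tau\le\kappa$.*

**Proof.** Create one objective for each node of $\Gamma$. For each edge create a switch that adds 1 to one of its two end-nodes. Add $h$ constant objectives of value 1, and fill up with zero objectives.

In any selection the nodes with positive outcome form a vertex cover, which gives the lower bound. Assigning every edge to a node of a minimum cover gives $r_y(t)\le h+\tau$ for $t<1$, $r_y(t)\le\tau$ for $1\le t<\Delta'$, and $r_y(t)=0$ for $t\ge\Delta'$. The upper bound follows from (1). The last statement is immediate from (6). □

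### 4.1 Weights generated by a quantifier

A *quantifier* is a non-decreasing function $Q:[0,1]\to[0,1]$ with $Q(0)=0$ and $Q(1)=1$. It generates the weights $\omega_j=Q(j/p)-Q((j-1)/p)$ (Yager, 1996), so that $W_p(j)=Q(j/p)$. We assume that the numbers $Q(j/p)$ are rational and computable in time polynomial in $p$. Continuity is not required, so the maximum, the median and the Hurwicz criterion are included.

Set $Q(u)=1$ for $u>1$. We call $Q$ *doubling* if there is a constant $D$ with $Q(2u)\le D\,Q(u)$ for all $u>0$.

**Theorem 3.** *Consider OWASTP on a $\beta$-class, with the weights generated by a quantifier $Q$.*

*(a) If $Q$ is linear on $[0,1)$, the problem is polynomially solvable.*

*(b) If $Q$ is not linear on $[0,1)$ and is doubling with constant $D$, the problem is approximable within $2\beta D^{\lceil\log_2(2\beta)\rceil}$, which is $4D^2$ on cactus graphs. It has no PTAS unless P = NP.*

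*(c) In all other cases, it is NP-hard to approximate within any constant.*

**Proof.** If $Q(u)=\alpha u$ on $[0,1)$, the objective is $\min_i\{\frac{\alpha}{p}\sum_h y_h+(1-\alpha)y_i\}$. It is minimized by $p$ minimum spanning tree computations, which proves (a).

For the ratio in (b), apply Theorem 2(b) with $K=0$ and $\lambda=2^{\lceil\log_2(2\beta)\rceil}$. Then $\gamma\le2\beta$ and $D_{\lambda,0}(\omega)\le D^{\log_2\lambda}$.

*Proof of (c).* Suppose first that $Q$ vanishes at a positive point. Since $Q$ is not identically zero on $[0,1)$, the supremum $u_0$ of its zeros lies in $(0,1)$. For $p=\nu^2$, the number $k$ of leading zero weights is within 1 of $u_0p$. Hence $\nu\le k\le p-\nu$ for large $\nu$. By Property 6 it is NP-hard to decide whether $\mathrm{OPT}=0$.

Suppose now that $Q$ is positive on $(0,1]$. The quotient $Q((1+\delta/2)u)/Q(u)$ is unbounded, since otherwise iteration would show that $Q$ is doubling. It is bounded when $u$ stays away from 0. For any constant $R$, it therefore exceeds $R\Delta$ at some $u\le1/(\Delta+1)$. Decreasing $u$ slightly, we find a rational $u=a/b\le1/(\Delta+1)$ with
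$$Q((1+\delta)u)>R\Delta\,Q(u).$$
Given an instance of Gap Vertex Cover, apply Property 6 to $a$ disjoint copies of $\Gamma$, with $h=0$ and $p=b\kappa$. This is allowed because $a\nu\le a(\Delta+1)\kappa\le p$. If $\Gamma$ has $\tau\le\kappa$, then $\mathrm{OPT}\le\Delta Q(u)$. If it has $\tau\ge(1+\delta)\kappa$, then $\mathrm{OPT}\ge Q((1+\delta)u)$. The gap exceeds $R$.

*Absence of a PTAS in (b).* We distinguish three cases.

*Case 1: $Q$ is discontinuous at 0.* The weights are top-heavy with $m_p=\lceil\sqrt p\,\rceil$, and Theorem 1 applies.

*Case 2: $Q$ is continuous at 0 and has a jump in $(0,1)$.* Let $\xi>0$ be a rational lower bound on the jump. Given an instance of Gap Vertex Cover, put $p=\nu^2$. For large $\nu$ there is an integer $j\in[\nu,p-\nu]$ with $W(j+2)\ge W(j)+\xi$, and we find one by inspection. Apply Property 6 with $h=j-\kappa$.

If $\tau\le\kappa$, then $\mathrm{OPT}\le W(j)+\Delta Q(1/\nu)=W(j)+o(1)$. If $\tau\ge(1+\delta)\kappa\ge\kappa+2$, then $\mathrm{OPT}\ge W(j)+\xi$. Since $W(j)\le1$, the gap is bounded away from 1.

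*Case 3: $Q$ is continuous on $[0,1)$.* A continuous midpoint-affine function is affine. Hence there is a rational $m\in(0,1)$ for which
$$\Phi(\rho)=Q(m-\rho)+Q(m+\rho)$$
is non-constant on some compact subinterval of $(0,\min\{m,1-m\})$. That subinterval contains arbitrarily close rationals $\rho_0,\rho_1$ with $\Phi(\rho_1)<\Phi(\rho_0)$. Put $A=m-\rho_0$, $B=m+\rho_0$ and $t_0=|\rho_1-\rho_0|$. We choose the pair so close that
$$4t_0\le\min\{A,\,B-A,\,1-B\}.\tag{7}$$

Let $\sigma\in\{-1,1\}$ be the sign of $\rho_1-\rho_0$. For $0\le t\le2t_0$ define
$$\varphi(t)=Q(A-\sigma t)+Q(B+\sigma t),\qquad\psi(t)=\min_{0\le t'\le t}\varphi(t').$$
The function $\psi$ is continuous and non-increasing, and $\psi(t_0)<\psi(0)$. So some $t$ of the form $t_0(1+\delta)^{-n}$, with $n\ge0$, satisfies
$$\psi(t)<\psi(t/(1+\delta)).\tag{8}$$
By continuity we may take $t\in(0,t_0]$ rational. Fix a positive integer $b$ for which $bA$, $bB$ and $a=bt$ are integers.

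Given an instance of Gap Max-Cut, put $p=b\kappa$. Create a switch for each node $u$, with position $\chi_u\in\{0,1\}$. Both $\chi_u$ and $1-\chi_u$ can be expressed by non-negative costs on the switch. For each edge $uv$ create $a$ copies of a pair of objectives, with outcomes
$$\chi_u+\chi_v\ \text{ and }\ 2-\chi_u-\chi_v\quad\text{if }\sigma=1,$$
$$1+\chi_u-\chi_v\ \text{ and }\ 1-\chi_u+\chi_v\quad\text{if }\sigma=-1.$$
This gives $2aM\le4tp$ objectives. By (7), we can add constant objectives so that, at $\chi=0$, exactly $Ap$ outcomes equal 2, $(B-A)p$ equal 1, and $(1-B)p$ equal 0.

Cutting an edge changes each of its pairs from $\{2,0\}$ to $\{1,1\}$ if $\sigma=1$, and conversely if $\sigma=-1$. By (1), a cut with $\ell$ edges has OWA value $\varphi(a\ell/p)=\varphi(t\ell/\kappa)$.

If all cuts have size at most $\kappa/(1+\delta)$, then $\mathrm{OPT}\ge\psi(t/(1+\delta))$. If some cut has size at least $\kappa$, we reach it from $\chi=0$ by moving one node at a time. The cut sizes along the way come within $\Delta$ of every number in $[0,\kappa]$. Uniform continuity of $\varphi$ then gives $\mathrm{OPT}\le\psi(t)+o(1)$. By (8), the gap is bounded away from 1. □

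For example, $Q(u)=u^2$ generates strictly increasing weights proportional to $2j-1$. The objective is then concave, and it still has a constant approximation ratio on every $\beta$-class.

### 4.2 The $k$-centrum, the Hurwicz criterion and slowly varying weights

From here on, $k=k(p)$ is an integer computable in time polynomial in $p$.

**Corollary 1.** *On a $\beta$-class, OWASTP has threshold exactly $\beta$ in each of the following cases:*

*(a) the $k$-centrum, that is, the average of the $k$ largest outcomes, with $1\le k=o(p)$;*

*(b) the Hurwicz criterion $\alpha\max_iy_i+(1-\alpha)\min_iy_i$, for a fixed rational $\alpha\in(0,1]$;*

*(c) a family given by the first $p$ terms of a fixed non-zero sequence $\omega_1,\omega_2,\dots\ge0$, not necessarily monotone, whose partial sums $W_\infty$ satisfy $W_\infty(2j)/W_\infty(j)\to1$.*

**Proof.** These families are top-heavy, with $m_p=p$ in (a) and (c) and $m_p=p-1$ in (b). Theorem 1 gives the lower bounds.

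The upper bound in (a) is Theorem 2(a). For (b), minimize the convex function $\alpha\max_hC^hx+(1-\alpha)C^ix$ over $\mathcal X$ for each $i\in P$. Round each solution by Property 3 and keep the best tree.

For (c), first choose $\lambda$ so that $\gamma$ is close to $\beta$. Then choose a constant $K$ so that $W_\infty(\lambda j)/W_\infty(j)$ is close to 1 for all $j>K$. Apply Theorem 2(b) with $\min\{K,p-1\}$ in place of $K$. □

### 4.3 The $k$-trimmed criterion

For $0\le k<p/2$, the $k$-trimmed mean is the average of $y_{(k+1)},\dots,y_{(p-k)}$. The Exponential Time Hypothesis (ETH) implies that Vertex Cover on $\nu$ nodes cannot be solved in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).

**Theorem 4.** *Consider a $\beta$-class, and let $0\le k=k(p)<p/2$.*

*(a) If $k=O(\log p)$, minimizing the $k$-trimmed mean has a PTAS, and minimizing $y_{(k+1)}$ has threshold exactly $\beta$.*

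*(b) If $k/\log p\to\infty$, then under ETH neither problem has a polynomial-time algorithm with any finite approximation ratio.*

**Proof.** (a) For $y_{(k+1)}$, Theorem 2(c) with $K=k$ gives ratio $\gamma$ in time $(11\lambda^2)^k\cdot\mathrm{poly}$. This is polynomial for fixed $\lambda$, and $\gamma\to\beta$ as $\lambda\to\infty$. The weights are top-heavy with $m_p=p$, so Theorem 1 gives the lower bound.

For the trimmed mean, the case $k=0$ is a minimum spanning tree problem, so let $k\ge1$. Write $\Upsilon(y)=\sum_{j>k}y_{(j)}$. Apply Property 4 with $K=k$, $J=\{k\}$ and $\Psi'=\sum_is_{ik}$, so that $\Psi'(x^*,z^*)=\Upsilon(y^*)$. For each point of the list, put $S=\{i:z_{ik}>1/\lambda\}$ and compute a minimum spanning tree for the costs $\sum_{i\notin S}C^i$. Return the best of these trees.

For a point that satisfies (5) we have $S\subseteq S_k$, so $|S|\le k$. By Property 5, the outcomes of its tree satisfy
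$$\Upsilon(y)\le\sum_{i\notin S}y_i\le\frac{\lambda}{\lambda-\beta}\sum_{i\notin S}s_{ik}\le\frac{\lambda}{\lambda-\beta}\,\Upsilon(y^*).$$
The trimmed mean of any non-negative vector $y$ lies between $\Upsilon(y)/(p-k)$ and $\Upsilon(y)/(p-2k)$. The ratio is therefore at most
$$\frac{\lambda}{\lambda-\beta}\cdot\frac{p-k}{p-2k}.$$
Given $\varepsilon>0$, this is at most $1+\varepsilon$ for a suitable constant $\lambda$ and all $p$ above a constant. For the remaining values of $p$, use the FPTAS for a fixed number of objectives (Papadimitriou and Yannakakis, 2000; Kasperski and Zieliński, 2015).

(b) Both criteria have $W(k)=0<W(k+1)$. Given a Vertex Cover instance with $\nu$ nodes, let $p$ be the least integer with $k(p)\ge\nu$. Then $p>2\nu$ and $k(p-1)<\nu$, so $\log p=o(\nu)$. Also $\nu\le k(p)\le p-\nu$.

Property 6 constructs, in time $2^{o(\nu)}$, an instance whose optimum is zero exactly when the required cover exists. An algorithm with finite ratio returns value zero exactly in that case. It would thus solve Vertex Cover in time $2^{o(\nu)}$, contrary to ETH. □

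## 5 Conclusions

The NP-completeness of OWASTP on cactus graphs extends to sharp statements on approximability once the number of objectives is unbounded. The graph enters through the size of its largest bond, which is the exact threshold for the criteria of Corollary 1. The weights enter through the growth of their cumulative sums. For quantifier-generated weights outside the polynomial case, a doubling condition decides whether a constant ratio exists, unless P = NP.

We have not determined the best constant for every quantifier in Theorem 3(b), for instance for the $k$-centrum with $k$ proportional to $p$. The classification also does not cover every family of weights that is not generated by a quantifier. Finally, formulation (3)–(4) has only been analyzed theoretically, and its performance within branch-and-bound remains to be tested.
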